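# Universal Sections of the Gain Region in Minimax Adaptive Control of Positive Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In minimax adaptive control of positive linear systems, the $\ell_1$-gain is a vector with one weight per disturbance channel. We ask what shape the set of achievable gain vectors can have. For a known plant it is a shifted orthant. We show that one unknown input sign removes all such structure. Every closed upper subset of a box $[1,R]^d$ is the section of the gain region of a pair $\{(A,B),(A,-B)\}$ obtained by fixing all but $d$ weights at one. Policies are deterministic, and the numbers of states and inputs depend only on $d$. With rational data, the sections that occur are exactly the effectively closed upper sets. It follows that achievability of a prescribed gain is undecidable in a fixed dimension, and that some achievable gains admit no semialgebraic solution of the Bellman inequality. The latter can happen only on the boundary: for any finite model set with strictly positive stage cost, each interior point of the region is certified by a piecewise linear solution.

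## 1 Introduction

A controller is seldom required to reject just one disturbance. In a network of reservoirs or queues, each node has its own unpredictable inflows and withdrawals, and the designer has to decide how much sensitivity to accept at each. This decision depends on which combinations of sensitivities can be achieved together.

Minimax adaptive control treats an uncertain plant and its disturbances as the choices of one adversary [1, 2, 3]. Explicit solutions of the resulting Bellman equation or inequality are known for several model classes with quadratic cost [4, 5, 6], and an exact value has been found for a scalar problem with peak cost [7]. In these works performance is a single number.

Positive systems with linear cost lead naturally to a vector of gains. When the plant is known, the value function is linear and is found by linear programming [8, 9]. One controller is then optimal for all channels at once. Bencherki and Rantzer [10] formulated the adaptive problem for finitely many positive plants and gave sufficient conditions for a gain vector $\gamma$ to be achievable. In their two-reservoir example, these conditions include $\gamma_1+2\gamma_2\ge 292/5$, so one weight can be traded against the other. This suggests a question that does not appear to have been considered: *which tradeoffs between disturbance channels can the need to learn create?*

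We show that, on bounded sections, every closed monotone tradeoff occurs, already when only the sign of $B$ is unknown.

Undecidability is familiar in switched and hybrid control [11] and in planning with a hidden state [12]. In our setting the plant is linear and time-invariant, its state is measured exactly, and only one constant bit is hidden. Classifications by computability are known for entropies of subshifts [13]. The closest one in form is the recent description, by effectively closed *convex* sets, of the parameter domains on which linear entropy and rank inequalities hold [14]. We borrow two classical tools: the Diophantine representation of recursively enumerable sets [15], and the evaluation of polynomials by matrix products [16]. The main new step is to make the adaptive game carry out such an evaluation exactly, although the adversary may disturb every state and the controller may use any admissible input.

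### 1.1 Contributions

*(C1). Classification of sections.* For deterministic policies, the sections of gain regions in a box $[1,R]^d$ are exactly the closed upper sets. For rational data they are exactly the effectively closed upper sets. Two models $(A,\pm B)$ suffice, with dimensions depending only on $d$ (Theorem 2).

*(C2). Consequences for synthesis.* In a fixed dimension, it is undecidable whether unit $\ell_1$-gain is achievable. With the other weights fixed, the least weight on one channel can be a noncomputable number (Corollary 1).

*(C3). The reach of explicit certificates.* If the stage cost is strictly positive, every interior point of the gain region has a piecewise linear certificate (Theorem 3). Some boundary points have no semialgebraic certificate (Corollary 2). This limits what can be expected from an exact solution of the Bellman equation, which [10] lists as an open direction.

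### 1.2 Organisation

Section 2 defines the gain region and computes a small nonconvex example. Section 3 derives the properties shared by all gain regions. Section 4 states the classification and describes the construction. Section 5 treats the Bellman inequality, and Section 6 concludes. Auxiliary lemmata are proved in Appendix A and the main results in Appendix B.

### 1.3 Notation and preliminaries

Inequalities, absolute values and maxima of vectors are taken entrywise. We write $\|\cdot\|$ for the $\ell_1$-norm, $e_l$ for a unit vector, $\mathbf 1_F$ for the indicator vector of an index set $F$, and $t_+=\max\{t,0\}$. The set $\mathbb N$ contains $0$.

A subset $U$ of a box or orthant is an *upper set* if it contains every point of that box or orthant that dominates a point of $U$. A closed set is *effectively closed* if an algorithm can list all compact rational polytopes disjoint from it. By compactness, this agrees with the usual definition, in which the complement is a recursively enumerable (r.e.) union of rational open balls.

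We use three classical results.

* **Davis–Putnam–Robinson–Matiyasevich** [15]. For each $k$ there is an integer polynomial $\Upsilon_k(\mathsf c,a,y)$ with the following property. If the program with code $\mathsf c$ enumerates $\mathcal A\subseteq\mathbb N^k$, then $a\in\mathcal A$ if and only if $\Upsilon_k(\mathsf c,a,y)=0$ for some tuple $y$ of natural numbers.
* **Tarski** [17]. The first-order theory of the ordered field $\mathbb R$ is decidable.
* **Dickson** [18]. Every subset of $\mathbb N^M$ has finitely many minimal elements.

## 2 Problem formulation

### 2.1 Positive system class

We use the setting of [10, Section 5]. The plant is

$$x_{t+1}=A_ix_t+B_iu_t+w_t,\qquad x_t\in\mathbb R^n_+,\qquad |u_t|\le Ex_t, \tag{2.1}$$

where $E\in\mathbb R_+^{m\times n}$ and the index $i\in\{1,\dots,M\}$ is constant and unknown. The disturbance may have either sign, provided that $x_{t+1}\ge0$. The stage cost is $c(x,u)=s^\top x+r^\top u$.

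**Assumption 1.** We have $A_i\ge|B_i|E$ for all $i$, and $s\ge E^\top|r|$.

A policy $\mu$ is a deterministic causal map from observed states to admissible inputs. Every nonnegative state sequence can occur under every model, with a suitable disturbance.

### 2.2 The gain region

For $\gamma\in\mathbb R_+^n$, the value of the game in [10] is

$$J_*^\gamma(x_0)=\inf_\mu\ \sup_{i,\,w,\,T}\ \sum_{t=0}^T\bigl(c(x_t,u_t)-\gamma^\top|w_t|\bigr).$$

**Definition 1.** The *gain region* is

$$\Gamma=\{\gamma\in\mathbb R^n_+:\ J_*^\gamma(x_0)<\infty\ \text{ for all }x_0\ge0\}.$$

For $1\le d\le n$ and an integer $R\ge2$, its *section* is

$$\Gamma_{d,R}=\{\theta\in[1,R]^d:\ (\theta,1,\dots,1)\in\Gamma\}.$$

A section describes the tradeoff between $d$ channels when the specifications on the others are fixed.

**Problem 1.** Determine which sets occur as $\Gamma_{d,R}$.

### 2.3 Connections to known gain bounds

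For $M=1$, the region is empty or equals $p+\mathbb R_+^n$, where $p$ is the optimal cost vector [10, Theorem 4]. For $M\ge2$ and fixed feedback gains, the conditions of [10, Theorems 2 and 3] are jointly linear in $\gamma$ and the cost vectors. They therefore certify a convex subset of $\Gamma$. The region itself need not be convex.

**Example 1 (A choice between two experiments).** Let $\sigma=\pm1$ be unknown, let the stage cost be $x_5$, and require $|u_1|,|u_2|\le x_1$ and $|u_3|\le x_4$. Before the disturbance is added, the next state is

$$\Bigl(0,\quad x_1+\tfrac\sigma2(u_1+u_2),\quad x_1+\tfrac\sigma2(u_1-u_2),\quad x_1,\quad x_4-\sigma u_3\Bigr).$$

Then

$$\Gamma=\{\gamma\ge0:\ \gamma_4\ge1,\ \ \gamma_5\ge1,\ \ \gamma_1+\max\{\gamma_2,\gamma_3\}\ge1\}.$$

We check this using Theorem 1(i) below. Unit impulses at nodes 4 and 5 give the first two conditions. After a unit impulse at node 1, the adversary can produce $x_2=x_3=x_4=1$. Under either sign, the total weighted disturbance is at most $\gamma_1+\max\{\gamma_2,\gamma_3\}$. One of the signs then gives $x_5\ge1$, so the third condition is necessary.

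Conversely, a trajectory splits into independent waves, each passing through node 1, then nodes 2–4, then node 5. Use $u_1=x_1$, with $u_2=x_1$ if $\gamma_2\ge\gamma_3$ and $u_2=-x_1$ otherwise. Let $z^\sigma$ be the weighted disturbance of one wave at nodes 1–4 under sign $\sigma$. Then

$$z^++z^-\ge2\bigl(\gamma_1+\max\{\gamma_2,\gamma_3\}\bigr)x_1+2|x_4-x_1|\ge2x_4.$$

Some admissible $u_3$ therefore satisfies $x_4-\sigma u_3\le z^\sigma$ for both signs. Since $\gamma_5\ge1$, the cost of each wave is at most its weighted disturbance.

## 3 Reformulated problem via budgets

Give each model a budget $h_i$. When the input is $u$ and the next state is $v$, update it by

$$h_i^+=h_i-c(x,u)+\gamma^\top|v-A_ix-B_iu|. \tag{3.1}$$

Started at zero, $h_i$ is the history variable of [10] minus the accumulated cost. Following the standard construction for infinite-time reachability [19], put $\mathcal W_0=\mathbb R^n_+\times\mathbb R^M_+$ and

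$$\mathcal W_{k+1}=\bigl\{(x,h)\in\mathcal W_0:\ \text{some }|u|\le Ex\text{ gives }(v,h^+)\in\mathcal W_k\text{ for all }v\ge0\bigr\}.$$

Let $\mathcal W=\bigcap_k\mathcal W_k$.

**Theorem 1.** *Under Assumption 1, the following statements hold.*

*(i) We have $\gamma\in\Gamma$ if and only if $(0,0)\in\mathcal W$. This is also equivalent to the existence of a policy that, from $x_0=0$, achieves*

$$\sum_{t=0}^Tc(x_t,u_t)\le\sum_{t=0}^T\gamma^\top|w_t|\qquad\text{for all }i,\,w,\,T. \tag{3.2}$$

*(ii) The set $\mathcal W$ is a closed cone and is upward closed in $h$. At each of its points, some admissible input keeps all successors in $\mathcal W$.*

*(iii) The region $\Gamma$ is a closed upper set. If the data are rational, it is effectively closed.*

*Proof.* See Appendix B.1. ∎

## 4 Gain regions of positive systems with unknown input direction

Our main result says that Theorem 1(iii) is the only restriction on a section.

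**Theorem 2.** *For every $d\ge1$ there are integers $n$ and $m$ with the following property. Let $R\ge2$ be an integer and let $U\subseteq[1,R]^d$ be a closed upper set.*

*(i) There is a model set $\{(A,B),(A,-B)\}$ with $n$ states and $m$ inputs, together with $E$, $s>0$ and $r=0$ satisfying Assumption 1, such that*
$$\Gamma_{d,R}=U.$$
*Moreover, $A+|B|E$ is Schur stable.*

*(ii) If $U$ is effectively closed, the data can be chosen rational. They can be computed from $R$ and a program listing the rational polytopes disjoint from $U$.*

*Conversely, for any finite model set satisfying Assumption 1, $\Gamma_{d,R}$ is a closed upper set, and it is effectively closed when the data are rational.*

*Proof.* See Appendix B.4. ∎

For example, there is a rational system whose exact tradeoff on $[1,2]^2$ is $\gamma_2\ge2-C(\gamma_1-1)$, where $C$ is the Cantor function.

**Corollary 1.** *There are fixed $n$ and $m$ such that the following hold for rational systems $\{(A,\pm B)\}$ of these dimensions that satisfy Assumption 1 with $s>0$ and $r=0$.*

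*(i) No algorithm decides whether $\mathbf 1\in\Gamma$. The systems with $\mathbf 1\in\Gamma$ do not even form an r.e. set.*

*(ii) If $\alpha\in(1,2]$ is the supremum of a computable sequence of rationals, then some such system has $\min\{\gamma_1:(\gamma_1,1,\dots,1)\in\Gamma\}=\alpha$. In particular, this minimum can be noncomputable.*

*Proof.* See Appendix B.5. ∎

**Remark 1.** Since $A+|B|E$ is Schur stable, every admissible policy stabilizes both plants. The difficulty lies entirely in performance.

**Remark 2.** The constructed section lies on the boundary of $\Gamma$, but its shape persists approximately nearby. Replace the fixed weights by $1+\epsilon$. The resulting sections are compact and decrease to $U$ as $\epsilon\downarrow0$, because $\Gamma$ is a closed upper set. For nonempty $U$ they therefore converge to $U$ in the Hausdorff metric.

The construction has two steps. We encode $U$ in a game with discrete moves, and then build a plant in which the two players are compelled to play that game.

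### 4.1 A routing game

Let $Q$ be a finite index set containing $0,1,\dots,d$. We call $0$ the *source*. A routing game consists of:

* a set $F\subseteq Q\setminus\{0\}$ of *forced* indices;
* nonnegative $Q\times Q$ matrices $N_+$ and $N_-$ whose row $0$ vanishes;
* a vector $\ell\in\mathbb R^Q$ with $\|\ell\|_\infty\le1/8$.

For $\alpha\in\{\pm1\}^Q$, let $N(\alpha)$ be the matrix whose $l$-th column is the $l$-th column of $N_{\alpha_l}$.

The adversary chooses $\iota_0\ge0$, and play starts at $\xi^0=\iota_0e_0$. In round $k$, the controller chooses $\beta^k\in\{\pm1\}^Q$ with $\beta_l^k=1$ for $l\in F$. The adversary then chooses a *letter* $\omega_k=\pm1$ and an injection $\iota_{k+1}\ge0$, giving

$$\xi^{k+1}=N(\omega_k\beta^k)\,\xi^k+\iota_{k+1}e_0. \tag{4.1}$$

For $\theta\in[1,R]^d$, define

$$\ell_\theta=\ell-\tfrac12\sum_{j=1}^d(\theta_j-1)e_j.$$

**Definition 2.** The parameter $\theta$ is *safe* if the controller can ensure $\ell_\theta^\top\xi^k\le0$ in every round. It is *refutable* if there is a word $\omega_0\cdots\omega_{H-1}$ with the following property. With $\iota_0=1$ and no later injections, every choice of the controller's moves gives

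$$\ell_\theta^\top\xi^k=0\quad(k<H),\qquad \ell_\theta^\top\xi^H>0.$$

**Proposition 1.** *For every closed upper set $U\subseteq[1,R]^d$ there is a routing game in which every $\theta\in U$ is safe and every $\theta\in[1,R]^d\setminus U$ is refutable. The size of $Q$ depends only on $d$. If $U$ is effectively closed, the data can be chosen rational and computed from a listing program for $U$.*

*Proof.* See Appendix B.2. ∎

Multiplying $N_\pm$ by a positive constant $b$ replaces $\xi^k$ and $\iota_k$ by $b^k\xi^k$ and $b^k\iota_k$. This preserves both properties. We may therefore assume that all column sums of $N_\pm$ are at most

$$\lambda=\frac1{16R}.$$

### 4.2 The plant

The state has two layers. Layer I consists of $\xi\in\mathbb R^Q_+$ and scalars $g,\pi^+,\pi^-,L_{\rm I}$. Layer II consists of $\zeta^+,\zeta^-\in\mathbb R^Q_+$ and a scalar $L_{\rm II}$. Write

$$\kappa=g+\mathbf 1_F^\top\xi,\qquad \psi=\mathbf 1^\top(\zeta^++\zeta^-).$$

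The inputs satisfy $|u^\xi|\le\xi$, $|u^g|\le g$ and $|u'|,|u''|\le\psi/4$. The *prediction* $Ax+\sigma Bu$ of model $\sigma=\pm1$ is defined by

$$
\begin{aligned}
\zeta^\pm&\leftarrow\tfrac12(\xi\pm\sigma u^\xi),\\
L_{\rm II}&\leftarrow\kappa-\sigma\bigl(u^g+\mathbf 1_F^\top u^\xi\bigr),\\[2pt]
\xi&\leftarrow N_+\zeta^++N_-\zeta^-,\\
g&\leftarrow\tfrac34\psi+\ell^\top(\zeta^++\zeta^-)-\mathbf 1_F^\top(N_+\zeta^++N_-\zeta^-),\\
\pi^\pm&\leftarrow\tfrac14\psi\pm\tfrac\sigma2(u'-u''),\\
L_{\rm I}&\leftarrow\tfrac14\psi-\tfrac\sigma2(u'+u'').
\end{aligned}\tag{4.2}
$$

The coefficients of $\zeta^\pm$ in the row of $g$ are at least $5/8-\lambda>0$. Inspection of the other rows gives $A\ge|B|E$.

Define $p$ and $\gamma(\theta)$ by the following table.

| Coordinates | $p$ | $\gamma(\theta)$ |
|---|---|---|
| $\zeta_j^+$, $1\le j\le d$ | $1/4$ | $\theta_j$ |
| other coordinates of $\zeta^\pm$ | $1/4$ | $1$ |
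| $\xi_0,\ L_{\rm I},\ L_{\rm II}$ | $1$ | $1$ |
| $\xi_l$, $l\ne0$ | $1$ | $R+3$ |
| $g,\ \pi^+,\ \pi^-$ | $1/8$ | $R+3$ |

Let $\bar p$ be $p$ with the entries at $L_{\rm I}$ and $L_{\rm II}$ set to zero. Take $r=0$ and $s=p-A^\top\bar p$. The entries of $s$ equal $3/4$ on $\xi$, are at least $5/64-\lambda$ on $\zeta^\pm$, and equal those of $p$ elsewhere. Hence $s>0$.

Since $\bar p^\top B=0$, we have

$$s^\top x+p^\top(Ax+\sigma Bu)=p^\top x+L^\sigma, \tag{4.3}$$

where the *loss* $L^\sigma\ge0$ is the sum of the predictions of $L_{\rm I}$ and $L_{\rm II}$ under model $\sigma$.

**Proposition 2.** *Let $\theta\in[1,R]^d$. For the plant (4.2), $\gamma(\theta)\in\Gamma$ if $\theta$ is safe, and $\gamma(\theta)\notin\Gamma$ if $\theta$ is refutable.*

*Proof.* See Appendix B.3. ∎

**Remark 3.** Each player keeps the other to the rules of the routing game. Suppose the adversary reports exactly the value of $\zeta^\pm$ predicted by one model. That model gains no budget, so the controller must apply its optimal input. The adversary chooses the next letter by keeping or changing the model that it imitates.

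If the adversary reports anything else, both models gain budget. The controller spends this gain on a probe $u'\ne u''$. The information returned through $\pi^\pm$ pays for the whole effect of the deviation.

## 5 Piecewise linear solutions to the Bellman inequality

For $Z=(z^{(1)},\dots,z^{(M)})$, let $Z_+$ have entries $z^{(i)}+\gamma^\top|v-A_ix-B_iu|$. Call a function $\bar V:\mathbb R^n_+\times\mathbb R^M_+\to\mathbb R$ a *certificate* for $\gamma$ if $\bar V(x,Z)\ge-\min_iz^{(i)}$ and, at every $(x,Z)$, some admissible $u$ satisfies

$$c(x,u)+\bar V(v,Z_+)\le\bar V(x,Z)\qquad\text{for all }v\ge0. \tag{5.1}$$

This is the Bellman inequality of [10, Theorem 1(iii)]. Summing it over time gives $J^\gamma_*(x_0)\le\bar V(x_0,0)$, so a certificate proves that $\gamma\in\Gamma$.

**Theorem 3.** *Consider a finite model set satisfying Assumption 1 with $s>E^\top|r|$. Every $\gamma$ in the interior of $\Gamma$ has a certificate of the form*

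$$\bar V(x,Z)=\min_{k\in\mathcal I}\ \max_{1\le i\le M}\bigl\{f_{ki}(x)-z^{(i)}\bigr\}, \tag{5.2}$$

*where $\mathcal I$ is finite and each $f_{ki}$ is a maximum of finitely many linear functions. If $\gamma$ is rational, the coefficients can be chosen rational.*

*Proof.* See Appendix B.6. ∎

The restriction to the interior cannot be dropped, even if a much larger class of functions is allowed.

**Corollary 2.** *Among the systems of Corollary 1 there is one for which $\mathbf 1\in\Gamma$, but $\mathbf 1$ has no semialgebraic certificate.*

*Proof.* See Appendix B.5. ∎

## 6 Conclusion and future directions

A known positive plant has no tradeoff between disturbance channels. With one unknown sign, every closed monotone tradeoff in a box $[1,R]^d$ appears as a section of the gain region. For strictly positive stage costs, piecewise linear certificates cover the interior of the region, but even semialgebraic ones can fail on its boundary. Three questions remain open.

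1. The dimensions in Theorem 2 come from a universal Diophantine polynomial and are very large. Which shapes occur with one or two inputs?
2. Our policies are deterministic. Which sections occur for randomized policies with expected cost?
3. Theorem 3 gives no bound on the number of pieces. How does this number depend on the distance to the boundary?

## Appendix A. Auxiliary lemmata and their proofs

For $a=(a_0,\dots,a_d)\in\mathbb N^{d+1}$, put

$$\varphi_a(\theta)=\sum_{j=1}^d\bigl(a_0(\theta_j-1)-a_j\bigr)_+.$$

**Lemma 1.** *Let $U\subseteq[1,R]^d$ be a closed upper set, and let $\mathcal A=\{a:\varphi_a>1\text{ on }U\}$. For every $\theta\in[1,R]^d\setminus U$ there is $a\in\mathcal A$ with $\varphi_a(\theta)=0$. If $U$ is effectively closed, then $\mathcal A$ is r.e., uniformly in a listing program for $U$.*

*Proof.* For $a_0\ge1$, put $a_j=\lceil a_0(\theta_j-1)\rceil$. Then $\varphi_a(\theta)=0$. If $a\notin\mathcal A$, some $\theta'\in U$ has $\varphi_a(\theta')\le1$, and hence $\theta'\le\theta+(2/a_0)\mathbf 1$. The point $\max\{\theta,\theta'\}$ lies in $U$ and differs from $\theta$ by at most $2/a_0$ in each coordinate. Since $U$ is closed, this is impossible for large $a_0$.

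Finally, $a\in\mathcal A$ means that the rational polytope $\{\theta\in[1,R]^d:\varphi_a(\theta)\le1\}$ is disjoint from $U$. ∎

**Lemma 2.** *There are $\nu$ and $\nu'$, depending only on $d$, with the following property. For every $\mathcal A\subseteq\mathbb N^{d+1}$ there is a real polynomial $P(a,y)\ge0$ of degree at most $\nu'$ such that*

$$\inf_{y\in\mathbb N^\nu}P(a,y)=0\quad(a\in\mathcal A),\qquad\inf_{y\in\mathbb N^\nu}P(a,y)\ge1\quad(a\notin\mathcal A).$$

*If $\mathcal A$ is r.e., then $P$ can be chosen with integer coefficients, computable from an enumerating program.*

*Proof.* In the r.e. case, take $P=\Upsilon_{d+1}(\mathsf c,a,y)^2$.

In general, fix a computable sequence $a(1),a(2),\dots$ that visits every point of $\mathbb N^{d+1}$ infinitely often. Let $\chi_i=0$ if $a(i)\in\mathcal A$ and $\chi_i=1$ otherwise. With $\rho=\sum_{i\ge1}\chi_i4^{-i^2}$, we have

$$4^{i^2}\rho=4n_i+\chi_i+\epsilon_i,\qquad n_i\in\mathbb N,\qquad0\le\epsilon_i\le4^{-2i}.$$

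Let $\mathsf c$ enumerate the set $\{(a(i),4^{i^2}):i\ge1\}$. For $y=(y_1,y_2,y')$, define

$$P(a,y)=\Upsilon_{d+2}\bigl(\mathsf c,(a,y_1),y'\bigr)^2+(\rho y_1-4y_2)^2.$$

The first term is a nonnegative integer. It can be made zero exactly when $y_1=4^{i^2}$ for some $i$ with $a(i)=a$. If $a\notin\mathcal A$, the second term is then at least $1$. If $a\in\mathcal A$, the choice $y_2=n_i$ gives $P=\epsilon_i^2$, and $i$ can be arbitrarily large. Adding unused variables gives a common $\nu$ for both cases. ∎

For the plant (4.2) with $x_0=0$ and $\gamma=\gamma(\theta)$, let $w_t^\sigma=x_{t+1}-Ax_t-\sigma Bu_t$. Define the *slack* of model $\sigma$ by

$$S_t^\sigma=\sum_{t'<t}\bigl(\gamma^\top|w_{t'}^\sigma|-s^\top x_{t'}\bigr)-p^\top x_t.$$

Then $S_0^\sigma=0$. By (4.3) and $\gamma\ge p\ge0$,

$$S_{t+1}^\sigma=S_t^\sigma-L_t^\sigma+D(w_t^\sigma),\qquad D(w):=\gamma^\top|w|-p^\top w\ge(\gamma-p)^\top|w|\ge0. \tag{A.1}$$

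**Lemma 3.** *We have $\gamma(\theta)\in\Gamma$ if and only if some policy ensures*

$$L_t^\sigma\le S_t^\sigma\qquad\text{for all }t\text{ and both }\sigma \tag{A.2}$$

*along every nonnegative state sequence starting at zero.*

*Proof.* If (A.2) holds, then $S_{T+1}^\sigma\ge0$ by (A.1), and (3.2) follows.

Conversely, take a policy satisfying (3.2), and suppose that $L_t^\sigma-S_t^\sigma=\epsilon>0$ after some state sequence. From time $t$ on, use model $\sigma$ with zero disturbance. By (A.1), $S_T^\sigma\le-\epsilon$ for all $T>t$. On the other hand, (3.2) gives $S_T^\sigma\ge-p^\top x_T$ and $\sum_Ts^\top x_T<\infty$. Since $s>0$, we have $x_T\to0$, which is a contradiction. ∎

## Appendix B. Proofs of main results

### B.1 Proof of Theorem 1

*Proof of (ii).* By induction, the sets $\mathcal W_k$ are decreasing cones that are upward closed in $h$.

Also by induction, the set of triples $(\gamma,x,h)$ with $(x,h)\in\mathcal W_k$ is closed. Indeed, along a convergent sequence of triples the witnessing inputs are bounded. The limit of a subsequence is admissible, and it works for each fixed $v$ by the induction hypothesis.

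For $(x,h)\in\mathcal W$, the inputs that keep all successors in $\mathcal W_k$ form a decreasing sequence of nonempty compact sets. An input in their intersection keeps all successors in $\mathcal W$.

*Proof of (i).* If $\gamma\in\Gamma$, some policy has payoff at most a constant $C>0$ from $x_0=0$. Under this policy, budgets started at $C\mathbf 1$ stay nonnegative along every state sequence. Thus $(0,C\mathbf 1)\in\mathcal W$. Since $\mathcal W$ is a closed cone, $(0,0)\in\mathcal W$.

If $(0,0)\in\mathcal W$, the inputs supplied by (ii) achieve (3.2). If (3.2) holds, take $w_0=x$ and shift time by one step to obtain $J_*^\gamma(x)\le\gamma^\top x$.

*Proof of (iii).* By (3.2), $\Gamma$ is an upper set. By (i), it is the intersection of the decreasing closed sets $\Gamma^{k}=\{\gamma\ge0:(0,0)\in\mathcal W_k\}$. A compact polytope is therefore disjoint from $\Gamma$ if and only if it is disjoint from some $\Gamma^{k}$. For rational data, a rational polytope and a given $k$, this is a first-order sentence. It is decidable by Tarski's theorem. ∎

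### B.2 Proof of Proposition 1

Take $\mathcal A$ from Lemma 1 and $P$ from Lemma 2. Introduce a scalar variable $f$ and a second copy $a'$ of $a$. List all variables in the order

$$X=(X_1,\dots,X_K)=(a,f,a',y),$$

so that $f=X_{k_0}$ with $k_0=d+2$. Define

$$\Xi(X)=\Bigl(1+\sum_{j=1}^da_j'\Bigr)\Bigl(f+\sum_{j=0}^d(a_j-a'_j)^2+P(a,y)\Bigr).$$

Separating positive and negative coefficients, write $\Xi=\Xi^+-\Xi^-$. Let $\phi(X)$ be the vector of all monomials of degree at most $\nu'+3$, including the constant monomial.

**Indices.** The set $Q$ consists of:

* the source $0$ and an entry index $\star$;
* choice indices $t_1,\dots,t_d$;
* output indices $1,\dots,d,o_+,o_-$;
* blocks of the same length as $\phi$, labelled $(0,k)$ for $1\le k\le K$, and $(j,k)$ for $1\le j\le d$ and $k_0<k\le K$.

We call $k$ the *stage* of the block. All indices except $0,t_1,\dots,t_d$ are forced. Set $\ell=(e_{o_+}-e_{o_-})/8$.

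**Transitions.** Let $[j,k,X]$ be the vector that equals $\phi(X)$ in block $(j,k)$ and vanishes elsewhere. Let $X^{+k}$ be $X$ with its $k$-th entry increased by one. The output columns of $N_\pm$ are zero. The other columns are defined by the following table.

| Vector | Image under $N_+$ | Image under $N_-$ |
|---|---|---|
| $e_0$ | $e_\star$ | $e_\star$ |
| $e_\star$ | $[0,1,0]$ | $0$ |
| $[j,k,X]$, $k\notin\{k_0-1,k_0,K\}$ | $[j,k+1,X]$ | $[j,k,X^{+k}]$ |
| $[0,k_0-1,X]$ | $[0,k_0,X]+\sum_je_{t_j}$ | $[0,k_0-1,X^{+(k_0-1)}]$ |
| $[0,k_0,X]$ | $[0,k_0+1,X]$ | $[0,k_0+1,X^{+k_0}]$ |
| $e_{t_j}$ | $[j,k_0+1,0]$ | $0$ |
| $[0,K,X]$ | $8(1+\Xi^-(X))e_{o_+}+8\,\Xi^+(X)e_{o_-}$ | $[0,K,X^{+K}]$ |
| $[j,K,X]$, $j\ge1$ | $2a_0'e_j+8a_j'e_{o_+}$ | $[j,K,X^{+K}]$ |

Each entry of an image of $[j,k,X]$ is a polynomial in $X$ of degree at most $\nu'+3$ with nonnegative coefficients. These coefficients are the columns of block $(j,k)$. Thus $N_\pm\ge0$, the size of $Q$ depends only on $d$, and the matrices are integral when $P$ is.

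**One injection.** Call the descendants of one injection a *packet*. By linearity, the state is the sum of its packets. Consider a unit packet that survives the entry index.

At a stage $k\ne k_0$, the packet counts minus letters in $X_k$ and advances on the first plus letter. It spends exactly one round at stage $k_0$, and leaves with $f=0$ if that letter is plus and $f=1$ otherwise. In that round, let $\tau_j=1$ if $\omega\beta_{t_j}=1$, and $\tau_j=0$ otherwise. If $\tau_j=1$, part $j$ of the packet then moves in step with part $0$ and records the same $a'$ and $y$.

The packet contributes to $\ell_\theta^\top\xi$ only in the one round, if any, in which it occupies the outputs. Its contribution then is

$$\Pi=1-\Xi(X)-\sum_{j=1}^d\tau_j\bigl(a_0'(\theta_j-1)-a_j'\bigr). \tag{B.1}$$

**Points of $U$ are safe.** A plus letter advances every packet in the stages below $k_0$ and admits at most one new packet to stage 1. A minus letter advances none of them and admits none. Stage $k_0$ is vacated in every round. Hence at most one packet is at stage $k_0$, and only this packet has mass on the choice indices.

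The controller knows the value $a$ of this packet from the past letters. It sets $\beta_{t_j}=1$ if and only if $a_0(\theta_j-1)>a_j$. Its other free choices are irrelevant.

If the second factor of $\Xi(X)$ is at least $1$, then $\Xi(X)\ge1+\sum_{j\ge1}a'_j$, and (B.1) gives $\Pi\le0$. Otherwise $f=0$, $a'=a$ and $a\in\mathcal A$. The controller's rule then gives $\Pi\le1-\varphi_a(\theta)<0$ for $\theta\in U$. Summing over packets proves safety.

**Other points are refutable.** For $\theta\notin U$, choose $a\in\mathcal A$ with $\varphi_a(\theta)=0$. Choose $y$ such that $X=(a,0,a,y)$ has $\Xi(X)<1$. The adversary plays two plus letters and then, for $k=1,\dots,K$, plays $X_k$ minus letters followed by one plus letter. The outputs are empty until the end of this word. At the end, $\Pi\ge1-\Xi(X)-\varphi_a(\theta)>0$ for every $\tau$. ∎

### B.3 Proof of Proposition 2

We use the criterion of Lemma 3.

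#### Safe parameters are achievable

Each layer drives only the other layer. The plant therefore splits into two independent subsystems, one occupying layer I at even times and the other at odd times. The terms $L^\sigma$ and $D$ in (A.1) split accordingly, and so do the slacks.

It suffices to enforce (A.2) for each subsystem with its own slacks. Both may be regarded as starting at zero in layer I, one of them at time $-1$. Fix one subsystem, and write $\bar S=(S^++S^-)/2$.

The controller simulates a play of the routing game in which it follows a safe strategy. Let $\hat\xi$ be the simulated state, initially zero. We show that at every visit to layer I,

$$S^\pm\ge0,\qquad\bar S\ge\max\{\kappa,\,2\cdot\mathbf 1_F^\top\xi\}+R\varepsilon,\qquad\text{where }\varepsilon=\|\xi-\hat\xi\|. \tag{B.2}$$

This holds initially. Assume that it holds at the current visit.

*Step 1: the input in layer I.* Let $\beta$ be the move of the safe strategy, and let $\hat\sigma$ be a sign with the smaller slack. Put

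$$\eta_1=\min\{2g,S^{\hat\sigma}\},\qquad u_l^\xi=\hat\sigma\beta_l\xi_l,\qquad u^g=\hat\sigma(g-\eta_1).$$

These inputs are admissible. The losses are $L^{\hat\sigma}=\eta_1\le S^{\hat\sigma}$ and $L^{-\hat\sigma}=2\kappa-\eta_1$.

If $\eta_1=S^{\hat\sigma}$, then $L^{-\hat\sigma}\le S^{-\hat\sigma}$ because $\kappa\le\bar S$. If $\eta_1=2g$, then $L^{-\hat\sigma}=2\cdot\mathbf 1_F^\top\xi\le\bar S\le S^{-\hat\sigma}$. Thus (A.2) holds. After the losses are subtracted, both slacks are nonnegative and their mean is at least $R\varepsilon$.

*Step 2: the observation in layer II.* For $\omega=\pm1$, model $\omega\hat\sigma$ predicts that $\zeta=(\zeta^+,\zeta^-)$ equals $Y_\omega$, where

$$(Y_\omega)_l^\pm=\tfrac12(1\pm\omega\beta_l)\xi_l.$$

For the observed $\zeta$, define

$$\delta_\omega=\|\zeta-Y_\omega\|,\qquad\delta=\min\{\delta_+,\delta_-\},\qquad\bar\delta=\tfrac12(\delta_++\delta_-),\qquad\Theta=\tfrac12\sum_{j=1}^d(\theta_j-1)\xi_j.$$

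Since $\|Y_\omega\|=\|\xi\|$ and $\|Y_+-Y_-\|=2\|\xi\|$,

$$\bigl|\psi-\|\xi\|\bigr|\le\delta,\qquad\bar\delta\ge\max\{\|\xi\|,\delta\}. \tag{B.3}$$

For model $\omega\hat\sigma$, the coordinates of $\zeta$ contribute to $D$ the amount

$$\delta_\omega+\sum_{j=1}^d(\theta_j-1)\bigl|\zeta_j^+-(Y_\omega)_j^+\bigr|-\tfrac14\bigl(\psi-\|\xi\|\bigr).$$

The two predictions of $\zeta_j^+$ differ by $\xi_j$. Hence the new slacks $S_{\rm II}^\pm$ satisfy

$$S_{\rm II}^\pm\ge\tfrac34\delta,\qquad\bar S_{\rm II}\ge R\varepsilon+\Theta+\bar\delta-\tfrac14\delta. \tag{B.4}$$

By (B.3), $\psi\le2\bar\delta$. Therefore $\bar S_{\rm II}\ge\frac34\bar\delta\ge\psi/4$.

*Step 3: the probe.* Let $\check\sigma$ be a sign with the smaller slack at this time. Put

$$\eta=\min\{\psi/4,S_{\rm II}^{\check\sigma}\},\qquad u'=\check\sigma\psi/4,\qquad u''=\check\sigma(\psi/4-2\eta).$$

These inputs are admissible, and the losses are $L^{\check\sigma}=\eta$ and $L^{-\check\sigma}=\psi/2-\eta$. If $\eta=\psi/4$, both losses are at most the smaller slack. Otherwise $\eta=S_{\rm II}^{\check\sigma}$, and (A.2) follows from $\bar S_{\rm II}\ge\psi/4$.

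The two models' predictions differ by $2\eta$ at each of $\pi^+$ and $\pi^-$. Whatever is observed, these coordinates add to the mean slack at least

$$2(R+2)\eta\ \ge\ 4\eta\ \ge\ \min\{\psi,3\delta\},$$

where the last inequality uses (B.4). By (B.3), $\bar\delta\ge\max\{\psi-\delta,\delta\}$, so

$$\bar\delta+\min\{\psi,3\delta\}\ge\psi+\delta. \tag{B.5}$$

*Step 4: the return to layer I.* Both models make the same predictions $\xi^\circ$ and $g^\circ$. Let $\tilde\xi$ and $\tilde g$ be the observed values, and let $\kappa^\circ$ and $\tilde\kappa$ be the corresponding values of $\kappa$. Put

$$\Delta=|\tilde g-g^\circ|+\sum_{l\ne0}|\tilde\xi_l-\xi_l^\circ|.$$

These coordinates add at least $(R+2)\Delta$ to each slack, and the mean loss in Step 3 was $\psi/4$. By (B.4) and (B.5), the new slacks are nonnegative and their mean is at least

$$R\varepsilon+\Theta+\tfrac34\psi+\tfrac34\delta+(R+2)\Delta. \tag{B.6}$$

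Advance the simulation with a letter $\omega$ for which $\delta_\omega=\delta$, and with the injection $\tilde\xi_0$. We have $N_+Y_\omega^++N_-Y_\omega^-=N(\omega\beta)\xi$, and row $0$ of $N_\pm$ vanishes. The new simulation error therefore satisfies

$$\tilde\varepsilon\le\Delta+\lambda(\delta+\varepsilon).$$

Next, $\kappa^\circ=\frac34\psi+\ell^\top(\zeta^++\zeta^-)\ge\frac58\psi\ge2\cdot\mathbf 1_F^\top\xi^\circ$. Since $0\notin F$ and $Y_\omega^++Y_\omega^-=\xi$,

$$\max\{\tilde\kappa,\,2\cdot\mathbf 1_F^\top\tilde\xi\}\le\kappa^\circ+2\Delta\le\tfrac34\psi+\ell^\top\xi+\tfrac18\delta+2\Delta.$$

Safety gives $\ell_\theta^\top\hat\xi\le0$. Also $\|\ell_\theta\|_\infty\le R/2$. Hence

$$\ell^\top\xi=\Theta+\ell_\theta^\top\xi\le\Theta+\tfrac R2\varepsilon.$$

Using $R\lambda=1/16$, the new right-hand side of (B.2) is at most

$$\bigl(\tfrac R2+\tfrac1{16}\bigr)\varepsilon+\Theta+\tfrac34\psi+\tfrac3{16}\delta+(R+2)\Delta.$$

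This does not exceed (B.6). Thus (B.2) is preserved, (A.2) holds at all times, and $\gamma(\theta)\in\Gamma$.

#### Refutable parameters are not achievable

Let $\omega_0\cdots\omega_{H-1}$ be a refuting word, and suppose that some policy satisfies (A.2).

The adversary begins with a unit impulse at the coordinate $\xi_0$. At every later step it *imitates* one model. This means that it reports that model's prediction, except at $L_{\rm I}$ and $L_{\rm II}$, where it reports the larger of the two predictions. At these two coordinates $\gamma=p$ and both residuals are nonnegative, so they contribute nothing to $D$ for either model. Only one layer is occupied at any time.

We prove the following by induction on $k\le H$. At time $2k+1$, the vector $\xi$ is the state $\xi^k$ of a play of the routing game along the refuting word, and for some sign $\sigma_k$,

$$S^{\sigma_k}=0,\qquad S^{-\sigma_k}=2\kappa. \tag{B.7}$$

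For $k=0$, both slacks vanish because $\gamma=p$ at the source. Also $\kappa=0$, because $0\notin F$.

Assume the claim for $k$. Condition (A.2) forces $L^{\sigma_k}=0$. Hence $u^g=\sigma_kg$, and $u_l^\xi=\sigma_k\xi_l$ for all $l\in F$. The other loss is $2\kappa$, so both slacks are used up.

The adversary imitates $\sigma_{k+1}=\omega_k\sigma_k$ for the next two steps. After the first step, $\zeta^++\zeta^-=\xi$, $\psi=\|\xi\|$, and

$$S^{\sigma_{k+1}}=0,\qquad S^{-\sigma_{k+1}}=2\|u^\xi\|+\sum_{j=1}^d(\theta_j-1)|u_j^\xi|.$$

Now (A.2) forces $u'=u''=\sigma_{k+1}\psi/4$. The other model loses $\psi/2$, and the two predictions agree outside $L_{\rm I}$.

At time $2k+3$ we thus have $S^{\sigma_{k+1}}=0$, and the new value of $\kappa$ is $\tilde\kappa=\frac34\|\xi\|+\ell^\top\xi$. Since $|u_j^\xi|\le\xi_j$,

$$2\tilde\kappa-S^{-\sigma_{k+1}}\ \ge\ 2\bigl(\|\xi\|-\|u^\xi\|\bigr)+2\,\ell_\theta^\top\xi^k. \tag{B.8}$$

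The two losses at that time sum to $2\tilde\kappa$ for every input. By (A.2), the left-hand side of (B.8) is therefore nonpositive.

If $k<H$, then $\ell_\theta^\top\xi^k=0$, so both sides of (B.8) vanish. This gives (B.7) for $k+1$ and shows that $|u^\xi|=\xi$. Hence $u_l^\xi=\sigma_k\beta_l\xi_l$ for a legal move $\beta$, and the new value of $\xi$ is $N(\omega_k\beta)\xi^k$. The induction continues.

If $k=H$, the right-hand side of (B.8) is positive. This is a contradiction, so $\gamma(\theta)\notin\Gamma$. ∎

### B.4 Proof of Theorem 2

Propositions 1 and 2 give a plant for which $\gamma(\theta)\in\Gamma$ if and only if $\theta\in U$, for all $\theta\in[1,R]^d$. It has $n=3|Q|+5$ states and $m=|Q|+3$ inputs. In the effectively closed case, all steps are computable and produce rational data.

In the graph of $A+|B|E$, cycles pass only through $\xi$ and $\zeta^\pm$. The two-step map from $\xi$ to itself is $N_++N_-$, whose column sums are at most $2\lambda<1$. Hence $A+|B|E$ is Schur stable.

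Let $G$ be the diagonal matrix with entry $R+3$ at the coordinates in the last two rows of the table in Section 4.2, and entry $1$ elsewhere. The change of state $x\mapsto Gx$ replaces $(A,B,E,s,\gamma)$ by

$$\bigl(GAG^{-1},\ GB,\ EG^{-1},\ G^{-1}s,\ G^{-1}\gamma\bigr).$$

It preserves Assumption 1, stability and the game. After the coordinates $\zeta_1^+,\dots,\zeta_d^+$ are listed first, $\gamma(\theta)$ becomes $(\theta,1,\dots,1)$. This proves (i) and (ii).

The converse follows from Theorem 1(iii), since a polytope $C$ is disjoint from $\Gamma_{d,R}$ exactly when $(C\cap[1,R]^d)\times\{\mathbf 1\}$ is disjoint from $\Gamma$. ∎

### B.5 Proofs of Corollaries 1 and 2

Take $d=1$ and $R=2$. Given a Turing machine, let $U=\varnothing$ if it halts and $U=[1,2]$ otherwise. A listing program for $U$ lists the rational intervals disjoint from $[1,2]$, and lists all rational intervals once the machine halts. Theorem 2(ii) computes a system for which $\mathbf 1\in\Gamma$ if and only if the machine does not halt. The nonhalting machines do not form an r.e. set, which proves Corollary 1(i).

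For Corollary 1(ii), the set $U=[\alpha,2]$ is effectively closed, because the rationals below $\alpha$ can be listed. As $\Gamma$ is an upper set and $\alpha>1$, no first weight below $\alpha$ is achievable. A noncomputable example is $\alpha=1+\sum4^{-k}$, summed over those $k\ge1$ for which the $k$-th machine halts.

For Corollary 2, fix a rational system and a first-order formula with parameter variables. Consider the assertion that, for some real values of the parameters, the formula defines the graph of a certificate for $\mathbf 1$. This is a first-order sentence, so it is decidable. If every system with $\mathbf 1\in\Gamma$ had a semialgebraic certificate, a search over all formulas would enumerate exactly those systems. This contradicts Corollary 1(i). ∎

### B.6 Proof of Theorem 3

Since $\gamma$ is an interior point, $\gamma/(1+\epsilon)\in\Gamma$ for some $\epsilon>0$. Since $s>E^\top|r|$, there is a rational $\delta>0$ with $3\delta\|x\|\le\epsilon\,c(x,u)$ for all admissible $(x,u)$. By (3.2), $\gamma$ remains achievable when $s$ is replaced by $s+3\delta\mathbf 1$.

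Let $\mathcal W$ be the set of Section 3 for this larger cost, and define

$$\mathcal W^\circ=\bigl\{(x,h):\ x\ge0,\ \ \bigl(v,\ h+(\gamma^\top|v-x|)\mathbf 1\bigr)\in\mathcal W\ \text{ for all }v\ge0\bigr\}\subseteq\mathcal W.$$

This is a cone that is upward closed in $h$. The triangle inequality gives two further properties.

(a) If $(x,h)\in\mathcal W^\circ$ and $x'\ge0$, then $\bigl(x',h+(\gamma^\top|x'-x|)\mathbf 1\bigr)\in\mathcal W^\circ$.

(b) An input that keeps all successors in $\mathcal W$ keeps them all in $\mathcal W^\circ$. In particular, $(0,0)\in\mathcal W^\circ$.

Choose finitely many rational points of the simplex $\{x\ge0:\|x\|=1\}$ such that every $x$ in the simplex has $\gamma^\top|x-\bar x|\le\delta$ for some chosen point $\bar x$. For each $\bar x$, the set

$$\{h\in\delta\mathbb N^M:\ (\bar x,h)\in\mathcal W^\circ\}$$

is nonempty by (a) and (b). It has finitely many minimal elements by Dickson's lemma. List all resulting pairs as $(x^k,h^k)$, $k\in\mathcal I$, and put

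$$b_k(x)=\|x\|\,h^k+\Bigl(\gamma^\top\bigl|x-\|x\|x^k\bigr|\Bigr)\mathbf 1.$$

By homogeneity and (a), $(x,b_k(x))\in\mathcal W^\circ$ for all $x\ge0$. Conversely,

$$(x,h)\in\mathcal W^\circ\quad\Longrightarrow\quad b_k(x)\le h+3\delta\|x\|\mathbf 1\ \text{ for some }k. \tag{B.9}$$

This is clear for $x=0$. For $\|x\|=1$, move to a nearby $\bar x$ using (a), round $h+\delta\mathbf 1$ up to the grid, and pass to a minimal element. This gives $h^k\le h+2\delta\mathbf 1$, and the second term of $b_k(x)$ adds at most $\delta$. The general case follows by scaling.

Define $f_k(x)=\bigl(b_k(x)-3\delta\|x\|\mathbf 1\bigr)_+$, and define $\bar V$ by (5.2). The norm is linear on $\mathbb R_+^n$. Each entry $f_{ki}$ is therefore a maximum of finitely many linear functions, with rational coefficients if $\gamma$ is rational. Since $f_k\ge0$, we have $\bar V\ge-\min_iz^{(i)}$.

It remains to verify (5.1). Fix $(x,Z)$ and put $\tau=\bar V(x,Z)$. Then $Z+\tau\mathbf 1\ge f_k(x)$ for some $k$, so

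$$\bigl(x,\ Z+(\tau+3\delta\|x\|)\mathbf 1\bigr)\in\mathcal W.$$

By Theorem 1(ii) and (b), some admissible $u$ gives

$$\bigl(v,\ Z_++(\tau-c(x,u))\mathbf 1\bigr)\in\mathcal W^\circ\qquad\text{for all }v\ge0.$$

This budget vector is nonnegative, so by (B.9) it dominates $f_{k'}(v)$ for some $k'$. Hence $\bar V(v,Z_+)\le\tau-c(x,u)$, which is (5.1). ∎

## References

[1] G. Didinsky and T. Başar. Minimax adaptive control of uncertain plants. *IEEE Conference on Decision and Control*, 1994.

[2] G. Vinnicombe. Examples and counterexamples in finite $L_2$-gain adaptive control. *Symposium on Mathematical Theory of Networks and Systems*, 2004.

[3] A. Rantzer. Minimax adaptive control for a finite set of linear systems. *Learning for Dynamics and Control*, 2021. arXiv:2011.10814.

[4] A. Rantzer. Minimax adaptive control for state matrix with unknown sign. arXiv:1912.03550.

[5] A. Rantzer. On minimax optimal dual control for fully actuated systems. arXiv:2511.22753.

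[6] A. Rantzer. Minimax optimal dual control – the single input case. arXiv:2604.18550.

[7] D. Ho. Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651.

[8] A. Rantzer. Explicit solution to Bellman equation for positive systems with linear cost. *IEEE Conference on Decision and Control*, 2022.

[9] A. Gurpegui, E. Tegling and A. Rantzer. Minimax linear optimal control of positive systems. *IEEE Control Systems Letters* 7, 2023.

[10] F. Bencherki and A. Rantzer. Minimax adaptive control for finite sets of positive linear systems. arXiv preprint, July 2026.

[11] V. D. Blondel and J. N. Tsitsiklis. A survey of computational complexity results in systems and control. *Automatica* 36, 2000.

[12] O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.

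[13] M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics* 171, 2010.

[14] Universal linear images of entropy and rank cones. arXiv:2612.24922.

[15] Yu. V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[16] A. Salomaa and M. Soittola. *Automata-Theoretic Aspects of Formal Power Series*. Springer, 1978.

[17] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[18] L. E. Dickson. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *American Journal of Mathematics* 35, 1913.

[19] D. P. Bertsekas. Infinite-time reachability of state-space regions by using feedback control. *IEEE Transactions on Automatic Control* 17, 1972.
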